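# Selection by forgetful players: From minimal curb sets to risk dominance and Nash bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Hurkens showed that players who best respond to the last $K$ periods of play end up in a minimal curb set if $K$ is large. He also observed that, with two players, rare mistakes do not select among these sets. We show that forgetting does. We consider any finite $n$-player game and assume that choice probabilities depend only on the set of remembered strategies. Up to factors polynomial in $K$, we determine the probability of passing from a tight set to each minimal curb set, the worst-case expected waiting time, and, when mistakes are exponentially rare in $K$, the long-run weight of each tight set. All exponents are computed from shortest paths in one finite graph.

In two-player coordination games whose best replies always lie in the support of the belief, uniform beliefs and sufficiently rare mistakes select exactly the top cycle of pairwise risk dominance. In finite contract games and demand games this is the Nash bargaining solution. We also find the critical logarithmic rate at which memory may grow before convergence can fail.

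## 1 Introduction

A curb set is a product set of strategies that contains every best reply to every belief concentrated on it (Basu and Weibull (1991)). Hurkens (1994) gave minimal curb sets a dynamic foundation. His players remember the last $K$ periods and best respond to beliefs concentrated on what they remember. If $K$ is large enough, play enters a minimal curb set with probability one and stays there. Convergence theorems for related rules and solution concepts are given by Young (1998a), Kets and Voorneveld (2008) and Aurell and Karreskog (2020).

Hurkens' theorem does not say which minimal curb set will be reached, and in a coordination game every strict equilibrium is a candidate. The usual remedy is to add rare mistakes (Kandori, Mailath and Rob (1993), Young (1993a)), but here it seems to fail. Hurkens (1994, Section 7) observes that with two players a single mistake can carry the process from any minimal curb set to any other, so all of them keep positive weight.

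We show that the process nevertheless makes sharp selections when memory is long. A strategy enters memory in one period. A strategy that is still a best reply leaves memory only if it goes unplayed for $K$ periods in a row, which is exponentially unlikely. Different ways of forgetting have different exponents, and the cheapest prevails.

To speak of exponents we must say how choice probabilities vary with $K$. We follow Hurkens' second interpretation of his process: memory tells an individual which strategies to expect, and the weights he puts on them are personal. We formalize this by letting choice probabilities depend only on the *set* of remembered strategies. Under this assumption we obtain the following results.

1. **Arbitrary finite games.** A finite graph, which does not depend on $K$, gives the exponents of absorption probabilities and waiting times (Theorem 1). It also gives those of the stationary distribution when the mistake probability is exponentially small in $K$ (Theorem 2).

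2. **Selection without mistakes.** Consider two-player coordination games in which best replies lie in the support of the belief. Starting from a diverse history, conventions are eliminated one at a time by a runoff rule (Theorem 3). With uniform beliefs the survivor is the risk-dominant equilibrium in $2\times2$ games. In contract games with log-concave payoffs it is the Nash bargaining solution.

3. **Selection with mistakes.** In the same class of games, uniform beliefs and sufficiently rare mistakes select exactly the top cycle of pairwise risk dominance (Theorem 4). In finite contract games and demand games, these are the maximizers of the Nash product. No concavity and no limit of fine grids is needed.

4. **How much forgetting is needed.** Suppose that memory at date $t$ is $\lceil\alpha\log t\rceil$ and there are no mistakes. We identify the critical value of $\alpha$ below which convergence to a minimal curb set is certain and above which it can fail (Theorem 5).

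These predictions differ from those of Young's adaptive play. That process selects the Nash solution in demand games as the grid becomes fine and sample sizes are equal (Young (1993b)), but it selects approximately the Kalai–Smorodinsky solution in contract games (Young (1998b)). Kandori and Rob (1998) obtain pairwise risk dominance from a mutation model for symmetric games in our class, under a further assumption on payoffs. Selection without mistakes also arises in sampling dynamics, through a different mechanism (Oyama, Sandholm and Tercieux (2015)).

Several ingredients are borrowed. Risk dominance and the use of uniformly distributed beliefs come from Harsanyi and Selten (1988), and Harsanyi (1995) proposed selecting by the size of best-reply regions. The passage from transition estimates to trees is due to Freidlin and Wentzell (1984). Theorem 5 is analogous to Hajek's (1988) theorem on simulated annealing. Our finite graph resembles the reductions used for priced timed automata (Behrmann et al. (2001)), although we use no result from that theory. The main new step is the transition estimate in Lemma 3, for a chain whose state space grows with $K$.

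Sections 2 and 3 set up the notation and the process. Section 4 introduces the graph and proves the main estimate. Mistakes are treated in Section 5, coordination and bargaining in Section 6, and growing memory in Section 7. Section 8 discusses the scope of the results.

## 2 Preliminaries

Let $G$ be a finite game with strategy sets $S_1,\dots,S_n$. Put $S=\prod_i S_i$ and $m=\sum_i|S_i|$. A *block* is a non-empty product set $X=\prod_iX_i\subset S$. We also regard a block as a set of strategies, namely the disjoint union of the $X_i$. Thus $X\cup A$ is the block obtained by adding the strategies in $A$ to $X$. The *span* of a list of profiles is the smallest block containing them.

Let $B_i(X)$ be the set of player $i$'s pure best replies to beliefs in $\prod_{j\ne i}\Delta(X_j)$, and let $B(X)=\prod_iB_i(X)$. If $X\subset Y$, then $B(X)\subset B(Y)$.

**Definition 1.** *A block $X$ is a curb set if $B(X)\subset X$, and it is tight if $B(X)=X$. The family of tight sets is denoted by $\mathcal T$.*

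If $X$ is a curb set, so is $B(X)$. The minimal tight sets are the minimal curb sets, and the largest tight set $R$ consists of the rationalizable strategies (Basu and Weibull (1991)). We write $\operatorname{cl}X$ for the smallest curb set containing $X$. It is obtained from $X$ by adding best replies one at a time.

**Example A.** The game in Figure 1 has three tight sets: $C_1=\{(1,1)\}$, $C_2=\{(2,2)\}$ and $S$.

| | 1 | 2 |
|---|---|---|
| **1** | 2,2 | 0,0 |
| **2** | 0,0 | 1,1 |

Figure 1.

We use two standard facts about a finite irreducible Markov chain with stationary distribution $\mu$.

A *$D$-tree* is a directed graph on the state space with one arc leaving every state other than $D$, no arc leaving $D$, and no cycles. The tree theorem says that $\mu(D)$ is proportional to the sum, over all $D$-trees, of the product of the transition probabilities on the arcs (Freidlin and Wentzell (1984), Chapter 6, Lemma 3.1).

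Next, let $F$ be a non-empty set of states and let $\tau$ be the first time $t\ge1$ at which the state $h^t$ is in $F$. Then $\mu(\cdot\mid F)$ is stationary for the chain watched only on $F$, and for every set $H$ of states
$$\mu(H)=\sum_{h\in F}\mu(h)\,\mathbb E_h\,\#\{0\le t<\tau: h^t\in H\}.\tag{2.1}$$

## 3 The learning process

The state in period $t$ is the history $h^t=(s^{t-K},\dots,s^{t-1})$ of the last $K$ profiles. Let $X(t)$ be its span.

**Definition 2.** *A set-based rule gives, for each player $i$ and block $X$, a distribution $p_i(\cdot\mid X)$ on $S_i$ that has support $B_i(X)$ and depends on $X$ only through $X_{-i}$.*

Fix a set-based rule, independent of $K$. In period $t$ the players choose independently. With probability $1-\varepsilon$ player $i$ draws his strategy from $p_i(\cdot\mid X(t))$. With probability $\varepsilon$ he makes a *mistake* and draws uniformly from $S_i$. For $\varepsilon=0$ the transition matrix belongs to the class of Hurkens (1994, Definition 2). In that case we say that play *settles* in a minimal curb set $C$ if $X(t)\subset C$ for some $t$, and hence for all later $t$.

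The leading example is the *uniform rule*: player $i$ draws a belief about each opponent $j$ uniformly from $\Delta(X_j)$ and best responds. It is set-based whenever every strategy in $B_i(X)$ receives positive probability. This holds in all games to which we apply it.

Throughout, we fix $\beta_0>0$ and assume
$$0\le\varepsilon\le e^{-\beta_0K}.$$
Constants may depend on the game, the rule and $\beta_0$, but not on $K$, $\varepsilon$ or the initial history. All estimates are for $K$ above a constant. We write $f\lesssim g$ if $f\le K^bg$ for a constant $b$, and $f\approx g$ if $f\lesssim g\lesssim f$. A quantity is *exponentially small* if it is at most $e^{-\eta K}$ for a constant $\eta>0$. Let $p_0$ be the smallest positive probability in the rule.

**Definition 3.** *Let $D$ be tight. A history with span $D$ is $D$-fresh if its last $m$ entries span $D$, and $D$-rich if its last $\lfloor K/2\rfloor$ entries span $D$. A history is diverse if every strategy of $R$ occurs in its last $\lfloor K/2\rfloor$ entries.*

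A history drawn uniformly at random is diverse except with exponentially small probability. Let $F_D$ be the set of $D$-fresh histories, and call $D$ their *type*. Put
$$F=\bigcup_{D\in\mathcal T}F_D,\qquad \tau=\min\{t\ge1:h^t\in F\}.$$

## 4 The cost of forgetting

We measure how hard it is to change the span from $X$ to $Y$ during one complete turnover of memory.

**Definition 4.** *For blocks $X$ and $Y$ let*
$$c(X,Y)=-\sum_{i}\log p_i(X_i\cap Y_i\mid X)\in[0,\infty].$$
*Let $r(X,Y)$ be the minimum, over all orderings $a_1,a_2,\dots$ of the strategies in $Y$, of the number of indices $j$ with*
$$a_j\notin B(X\cup\{a_1,\dots,a_{j-1}\}).$$

There is an *arc* from $X$ to $Y$ if $c(X,Y)<\infty$. For a path $\omega$, let $c(\omega)$ and $r(\omega)$ be the sums over its arcs. We call $c(\omega)$ its *cost*, and we let $\bar c$ be the largest cost of an arc. For $D,E\in\mathcal T$ define
$$w(D,E)=\max_{\omega:D\to E}\varepsilon^{r(\omega)}e^{-Kc(\omega)},\qquad V(D,E)=\min\{c(\omega):\ \omega:D\to E,\ r(\omega)=0\},$$
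with $0^0=1$ and $\min\emptyset=\infty$. Only paths without repeated blocks matter, so these are finite problems.

Lemma 1 below shows that $V(D,E)$ is finite exactly when $E\subset D$, and positive when $E\neq D$. The *depth* of a non-minimal tight set $D$ is
$$d(D)=\min\{V(D,E):E\in\mathcal T,\ E\subsetneq D\}.$$
Let $d^*$ be the largest depth. For a minimal curb set $C\subset D$ put
$$I(D,C)=\min\sum_{j=0}^{k-1}\big[V(D_j,D_{j+1})-d(D_j)\big],$$
where the minimum is over all chains $D=D_0\supsetneq\dots\supsetneq D_k=C$ of tight sets. In particular $I(C,C)=0$.

**Theorem 1.** *Consider any finite game and any set-based rule, and let $\varepsilon=0$.*

*(i) From every $D$-fresh history, play settles in the minimal curb set $C\subset D$ with probability $\approx e^{-KI(D,C)}$.*

*(ii) If there is a non-minimal tight set, then the expected time until play settles, maximized over initial histories, is $\approx e^{Kd^*}$.*

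In Example A with the uniform rule, each player chooses strategy 1 with probability $2/3$ when the span is $S$. Inspection of the nine blocks gives $V(S,C_1)=2\log(3/2)$ and $V(S,C_2)=2\log3$. From an $S$-fresh history, play therefore settles in the inferior equilibrium with probability $\approx4^{-K}$. The worst-case waiting time is $\approx(9/4)^K$.

The idea behind Definition 4 is as follows. To go from $X$ to $Y$, the players stay inside $X\cap Y$ for almost $K$ periods. They then play all of $Y$ in a short burst, which needs $r(X,Y)$ mistakes. The difficulty is to show that nothing is gained by forgetting and recalling strategies at staggered dates. We do this by cutting an arbitrary trajectory into $K$ interleaved paths, one for each residue modulo $K$, and averaging their costs.

We need three lemmas.

**Lemma 1.** *(a) If a path $\omega$ starts at $X$, then all its blocks lie in $\operatorname{cl}(X\cup A)$ for some set $A$ of at most $r(\omega)$ strategies.*

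*(b) If $D,E\in\mathcal T$ and $E\subset\operatorname{cl}(D\cup A)$, then some path from $D$ to $E$ has $r\le|A|$ and $c\le\bar c$.*

*(c) We have $c(X,Y)=0$ if and only if $B(X)\subset X\cap Y$. Hence a path of cost zero that starts at a tight set $D$ visits only blocks containing $D$. An arc with $c=r=0$ leads from a curb set $X$ to $B(X)$.*

**Proof.** For (a), let $A$ consist of the strategies counted in $r(\omega)$, and use induction along the orderings.

For (b), put $Z=\operatorname{cl}(D\cup A)$ and take the path $(D,Z,E)$. On the first arc list $D$, then $A\setminus D$, then the rest of $Z$ in the order in which it is generated. This arc has $r\le|A|$ and $c=0$. Since $E=B(E)\subset B(Z)$, the second arc has $r=0$ and finite cost.

The equivalence in (c) holds because $p_i(\cdot\mid X)$ has support $B_i(X)$. The second claim follows by monotonicity. Finally, if $X$ is a curb set and $r(X,Y)=0$, induction along the ordering gives $Y\subset B(X)$. □

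**Lemma 2.** *Let $T=m+1$. There is a constant $\eta>0$ such that each of the following has probability at least $1-e^{-\eta K}$.*

*(a) From any history: $\tau\le TK$.*

*(b) From a $D$-rich history: $\tau\le K/4$, and $X(t)=D$ for all $t\le\tau$.*

*(c) From a diverse history, when $\varepsilon=0$: $h^\tau\in F_R$.*

*In particular, $\mathbb E_h\tau\le2TK$ for every $h$.*

**Proof.** The probability of a mistake in $TK$ periods is at most $nTK\varepsilon$, which is exponentially small. So we may assume $\varepsilon=0$.

(a) The sets $\operatorname{cl}X(t)$ are non-increasing. All play from period $t$ on lies in the curb set $B(\operatorname{cl}X(t))$, so $\operatorname{cl}X(t+K)\subset B(\operatorname{cl}X(t))$. A non-tight value of $\operatorname{cl}X(t)$ therefore lasts at most $K$ periods, and there are at most $m$ such values.

Put $\ell=2m$ and consider the multiples $t$ of $\ell$ in $[0,TK-\ell]$. Call $t$ *good* if $\operatorname{cl}X(t)$ is tight and every strategy in $X(t)$ was played in $[t-K+\ell,t-1]$. At least $K/\ell-m-1$ multiples satisfy the first condition.

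If the second condition fails at $t$, some strategy was last played at a date $u\in[t-K,t-K+\ell-1]$. Each such $u$ is responsible for at most one multiple of $\ell$. For a given strategy these dates are more than $K-\ell$ apart, so their number is bounded by a constant. Hence every trajectory has at least $K/(2\ell)$ good times.

At a good time $t$, nothing leaves the span during the next $\ell$ periods. Let $E=\operatorname{cl}X(t)$. With probability at least $p_0^{n\ell}$, the players add the missing strategies of $E$ during the next $m$ periods and play all of $E=B(E)$ during the following $m$. Then $h^{t+\ell}\in F_E$. Whether $t$ is good is determined by $h^t$, and the trials occupy disjoint periods. The probability that all fail is thus at most $(1-p_0^{n\ell})^{K/(2\ell)}$.

(b) The span remains $D$ during the first $K/4$ periods. Each successive run of $m$ periods spans $D$ with conditional probability at least $p_0^{nm}$.

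(c) As long as $R\subset X(t)$, each strategy of $R$ is played with probability at least $p_0$. Before the first date with $R\not\subset X(t)$, one of them must go unplayed for $\lfloor K/2\rfloor$ consecutive such periods. This happens by date $TK$ with probability at most $mTK(1-p_0)^{\lfloor K/2\rfloor}$. Now use (a) and the fact that $R$ is the largest tight set.

The last assertion follows by applying (a) repeatedly. □

The next lemma is the main estimate. It holds uniformly in $\varepsilon\in[0,e^{-\beta_0K}]$.

**Lemma 3.** *There is a constant integer $L$ such that, for all distinct $D,E\in\mathcal T$ and all $h\in F_D$,*
$$\mathbb P_h(h^t\in F_E\text{ for some }t\le LK)\gtrsim w(D,E),\tag{4.1}$$
$$\mathbb P_h(h^\tau\in F_E)\lesssim w(D,E).\tag{4.2}$$

**Proof of (4.1).** Take an optimal path without repeated blocks and append a second copy of $E$. Since $c(E,E)=r(E,E)=0$, this gives an optimal path $X^0=D,\dots,X^{k-1}=X^k=E$ with $k$ bounded by a constant $L$.

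Put $\Lambda=K-m$. For $j=0,\dots,k-1$, let stage $j$ consist of the periods $[j\Lambda,(j+1)\Lambda)$. The set
$$A^j=X^j\cap X^{j+1}\cap B(X^j)$$
contains a strategy of every player, because the arc has finite cost. We require the following during stage $j$.

- In the first $\Lambda-m$ periods, everyone plays in $A^j$.
- In the last $m$ periods, the strategies of $X^{j+1}$ are played one per period, in an order attaining $r(X^j,X^{j+1})$. All other choices lie in $A^j$.
- Mistakes occur exactly at the strategies counted in $r(X^j,X^{j+1})$.

Suppose the requirements have been met so far. The $m$ periods preceding stage $j$ span $X^j$, and they are remembered throughout that stage. Hence $X(t)\supset X^j$ during stage $j$. Every required choice that is not a mistake is therefore in $B(X(t))$.

All play in stage $j-1$ lies in $X^j$, and the initial history lies in $X^0$. Consequently $X(t)=X^j$ for $j\Lambda+m\le t<(j+1)\Lambda-m$. In each of these $K-3m$ periods, the requirement has conditional probability $(1-\varepsilon)^ne^{-c(X^j,X^{j+1})}$. In each of the other $2m$ periods its probability is at least a positive constant, multiplied by $\varepsilon$ if a mistake is required.

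Since $(1-\varepsilon)^{nLK}\ge1/2$, all requirements are met with probability at least a constant times $w(D,E)$. The last two stages are played inside $E$, and the last $m$ periods span $E$. So $h^{k\Lambda}\in F_E$. □

**Proof of (4.2).** *Step 1: long excursions and many mistakes are negligible.* Let $k\le m$ be the least size of a set $A$ with $E\subset\operatorname{cl}(D\cup A)$. By Lemma 1(b),
$$w(D,E)\ge\varepsilon^ke^{-K\bar c}.\tag{4.3}$$
Play stays in the closure of $D$ together with the strategies played by mistake. So $h^\tau\in F_E$ requires at least $k$ mistakes before $\tau$.

Divide time into rounds of $TK$ periods. Suppose that $jTK<\tau\le(j+1)TK$ and $h^\tau\in F_E$. There are at most $(n(j+1)TK)^m$ ways to specify the periods and players of $k$ mistakes. At least $j-m$ of the first $j$ rounds contain none of the specified mistakes, and each of these rounds produces no fresh history. Conditioning round by round and using Lemma 2(a), we bound the probability by
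$$(n(j+1)TK)^m\,\varepsilon^k\,e^{-\eta K(j-m)}.$$
Choose an integer $j_0$ with $\eta(j_0-m)\ge\bar c$, and put $T_1=j_0T$. By (4.3), the sum of these bounds over $j\ge j_0$ is $\lesssim w(D,E)$.

Next choose an integer $r_0\ge m+\bar c/\beta_0$. The probability of more than $r_0$ mistakes in $T_1K$ periods is at most $(nT_1K\varepsilon)^{r_0+1}$. By (4.3), this is also $\lesssim w(D,E)$.

It remains to consider trajectories with $h^\tau\in F_E$, $\tau\le T_1K$, and at most $r_0$ mistakes before $\tau$.

*Step 2: there are few records.* The *record* of such a trajectory consists of $\tau$, the periods and players of the mistakes before $\tau$, and the sequence $X(0),\dots,X(\tau)$.

A strategy that enters the span stays for at least $K$ periods. The dates $t\le\tau$ at which a given strategy belongs to $X(t)$ therefore form at most $T_1+2$ intervals. Hence the number of records is bounded by a polynomial in $K$. It suffices to show that each record has probability at most a constant times $w(D,E)$.

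*Step 3: a record yields many paths.* Fix a record of positive probability, with $\rho$ mistakes. Let $\xi(t)$ be the recorded span for $t\le\tau$, and put $\xi(t)=E$ for $t>\tau$.

Take any trajectory with this record, and continue it after $\tau$ by repeating its last $m$ profiles forever. The continuation needs no mistakes, because $E$ is tight. The span of the continued trajectory is $\xi(t)$ at every date. In particular $s^t\in\xi(t+K)$.

Order the strategies of $\xi(t+K)$ by their first use in $[t,t+K)$. One that is first used in period $u$, and not by mistake, belongs to $B(\xi(u))$. Moreover, every strategy of $\xi(u)$ belongs to $\xi(t)$ or was played in $[t,u)$. Therefore
$$r(\xi(t),\xi(t+K))\le\text{the number of mistakes in }[t,t+K).$$

For $0\le\theta\le K-m$, freshness of $h$ gives $\xi(\theta)\supset D$, so $c(D,\xi(\theta))=0$. Listing $D$ first and arguing as above shows that $r(D,\xi(\theta))$ is at most the number of mistakes in $[0,\theta)$. Consider
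$$\omega_\theta=(D,\xi(\theta),\xi(\theta+K),\dots,E),$$
stopped at the first date $\theta+jK\ge\tau$. We have shown that
$$r(\omega_\theta)\le\rho,\qquad c(\omega_\theta)=\sum_{\substack{0\le t<\tau\\ t\equiv\theta\ (\mathrm{mod}\ K)}}c(\xi(t),\xi(t+K)).\tag{4.4}$$

*Step 4: averaging.* Call a period $t<\tau$ *exceptional* if it contains a mistake or if $\xi(t+1)\not\subset\xi(t)$. There are at most $r_0+m(T_1+2)$ exceptional periods.

In any other period, the record requires that there be no mistake and that $s^t\in\xi(t)\cap\xi(t+K)$. Given a past with span $\xi(t)$, this has probability at most $e^{-c(\xi(t),\xi(t+K))}$.

Let $\Theta$ be the set of $\theta\in\{0,\dots,K-m\}$ that are not congruent modulo $K$ to an exceptional period. Then $K-|\Theta|$ is bounded by a constant. Multiplying conditional probabilities and using (4.4) gives
$$\mathbb P_h(\text{record})\le\varepsilon^\rho\exp\Big(-\sum_{\theta\in\Theta}c(\omega_\theta)\Big).$$
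The left side is positive, so each $\omega_\theta$ with $\theta\in\Theta$ is a path. Its cost is at most $T_1\bar c$. Let $\omega$ be the cheapest of these paths. Then
$$\mathbb P_h(\text{record})\le\varepsilon^{r(\omega)}e^{-|\Theta|c(\omega)}\le e^{(K-|\Theta|)T_1\bar c}\,w(D,E),$$
as required. □

**Proof of Theorem 1.** Since $\varepsilon=0$, we have $w(D,E)=e^{-KV(D,E)}$, and the types of successive fresh histories are non-increasing. Let $D$ be non-minimal and start in $F_D$. Let $\nu$ be the number of visits to $F_D$.

By (4.1), each visit is followed within $LK$ periods by a fresh history of smaller type with probability $\gtrsim e^{-Kd(D)}$. Hence $\mathbb E\nu\lesssim e^{Kd(D)}$. Almost surely there is exactly one visit after which the next fresh history has another type. Summing (4.2) over visits gives $1\lesssim e^{-Kd(D)}\mathbb E\nu$. Thus
$$\mathbb E\nu\approx e^{Kd(D)}.\tag{4.5}$$

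Let $E\subsetneq D$ be tight. By (4.2) and (4.5),
$$\mathbb P(\text{the first type other than }D\text{ is }E)\lesssim e^{-K[V(D,E)-d(D)]}.\tag{4.6}$$

Now count the visits to $F_D$ that are followed within $LK$ periods by a visit to $F_E$. By (4.1), their expected number is $\gtrsim e^{-KV(D,E)}\mathbb E\nu$. Their number is at most $LK$, because $F_D$ is never visited after $F_E$, and it is zero unless $F_E$ is visited. Hence
$$\mathbb P(F_E\text{ is visited})\gtrsim e^{-K[V(D,E)-d(D)]}.\tag{4.7}$$

Part (i) is trivial for $D=C$. For larger $D$ it follows by induction from the strong Markov property, using (4.6) for the upper bound and (4.7) for the lower bound.

For (ii), the expected time to the next fresh history is always at most $2TK$. The upper bound follows by summing (4.5) over the non-minimal tight sets. For the lower bound, start in $F_D$ with $d(D)=d^*$ and note that settling takes at least $\nu$ periods. □

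Lemma 2(c) now gives the following.

**Corollary 1.** *Let $\varepsilon=0$ and start from a diverse history. Except with exponentially small probability, play settles in a minimal curb set $C$ with $I(R,C)=0$. Each such $C$ has probability $\approx1$, that is, at least an inverse power of $K$.*

## 5 Learning and experimentation

For $\varepsilon>0$ the chain is irreducible. Let $\mu$ be its stationary distribution. For $D\in\mathcal T$, let $W(D)$ be the maximum, over all $D$-trees on $\mathcal T$, of the product of $w$ over the arcs. Put $W^*=\max_DW(D)$.

**Theorem 2.** *Consider any finite game and any set-based rule. Uniformly in $0<\varepsilon\le e^{-\beta_0K}$,*
$$\mu(F_D)\approx W(D)/W^*\qquad(D\in\mathcal T).$$
*Moreover, with $\eta$ as in Lemma 2, every family $\mathcal A\subset\mathcal T$ satisfies*
$$\mu(\text{the span is not in }\mathcal A)\lesssim e^{-\eta K}+\sum_{D\in\mathcal T\setminus\mathcal A}W(D)/W^*.$$

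**Proof.** By (2.1) and Lemma 2, $\mu(F)\ge1/(2TK)$. Let $P_F$ be the transition matrix of the chain watched on $F$, and put
$$Q=\frac1{LK}\sum_{j=1}^{LK}P_F^{\,j}.$$
Then $\mu(\cdot\mid F)$ is stationary for $Q$. We claim that $Q(h,F_E)\approx w(D,E)$ whenever $h\in F_D$ and $E\ne D$.

The lower bound follows from (4.1). For the upper bound, suppose that the watched chain goes from $F_D$ to $F_E$ in at most $LK$ steps. Erase the loops in its sequence of types. This leaves distinct types $D=D_0,\dots,D_k=E$, and steps from $F_{D_j}$ to $F_{D_{j+1}}$ taken at increasing times. There are polynomially many choices of these types and times. By (4.2), each choice has probability $\lesssim\prod_jw(D_j,D_{j+1})$. This product is at most $w(D,E)$, since paths can be concatenated. The claim follows.

Define a stochastic matrix on $\mathcal T$ by
$$\bar Q(D,E)=\sum_{h\in F_D}\mu(h\mid F_D)\,Q(h,F_E).$$
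Its off-diagonal entries are $\approx w(D,E)$, which is positive by Lemma 1(b). Its stationary distribution is $(\mu(F_D\mid F))_{D\in\mathcal T}$. The first assertion now follows from the tree theorem.

For the second, apply (2.1) to the set of histories whose span is not in $\mathcal A$. Excursions from $F_D$ with $D\notin\mathcal A$ contribute at most $2TK\mu(F_D)$. An excursion from $F_D$ with $D\in\mathcal A$ contributes only if the span changes before $\tau$. By Lemma 2(b) this has probability at most $e^{-\eta K}$, and the expected remaining length is then at most $2TK$. □

The case of very rare mistakes has a description that involves neither $K$ nor $\varepsilon$. Take a $D$-tree, attach a path to each of its arcs, and add up the pairs $(r,c)$ of these paths. Let $\phi(D)$ be the lexicographically smallest total that can be obtained. Let $\mathcal S$ be the family of tight sets with lexicographically smallest $\phi(D)$.

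**Corollary 2.** *(i) Every member of $\mathcal S$ is a minimal curb set. There is a constant $\beta_1$ such that, uniformly in $0<\varepsilon\le e^{-\beta_1K}$, the stationary probability that the span is not in $\mathcal S$ is exponentially small, while $\mu(F_D)\approx1$ for each $D\in\mathcal S$.*

*(ii) If instead $\varepsilon=e^{-\beta K}$ with $\beta>0$ fixed and sufficiently small, then the span is $R$ except with exponentially small stationary probability.*

**Proof.** (i) Suppose that a tight set $D$ strictly contains a minimal curb set $C$. In any $D$-tree, the path leaving $C$ has $r\ge1$ by Lemma 1(a). Remove that arc and add an arc from $D$ to $C$ with $r=0$. The result is a $C$-tree with smaller total $r$, so $D\notin\mathcal S$.

Paths without repeated blocks yield only finitely many totals $(r,c)$. Let $\beta_1$ exceed every such $c$ by at least one. For $\varepsilon\le e^{-\beta_1K}$, a lexicographically larger total has a weight $\varepsilon^re^{-Kc}$ that is smaller by an exponential factor. Apply Theorem 2 with $\beta_0=\beta_1$.

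(ii) Every tight set has an arc to $R$ with $c=0$ and $r\le m$. Hence $W(R)\ge e^{-\beta m|\mathcal T|K}$. Any tree with another root contains a path from $R$ to a smaller tight set. By Lemma 1(c), the cost of that path is at least the smallest positive arc cost $c_0$. So any $\beta<c_0/(m|\mathcal T|)$ will do. □

Part (i) covers the limit $\varepsilon\to0$ at fixed $K$ that Hurkens considers. With two players every minimal curb set does keep positive weight in that limit. But the weight of those outside $\mathcal S$ is exponentially small in $K$.

In Example A with the uniform rule,
$$W(C_1)=\varepsilon(4/9)^K,\qquad W(C_2)=\varepsilon\,9^{-K},\qquad W(S)=\varepsilon^2.$$
With $\varepsilon=e^{-\beta K}$, the efficient equilibrium is selected when $\beta>\log(9/4)$. When $\beta<\log(9/4)$, the span is almost always the whole game.

## 6 Risk dominance and bargaining

**Definition 5.** *A bandwagon game is a two-player game with $S_1=S_2=\{1,\dots,N\}$ in which every pure best reply to a mixed strategy belongs to the support of that strategy.*

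This is the total bandwagon property of Kandori and Rob (1998), without symmetry. In such a game $B(X_1\times X_2)=X_2\times X_1$. The curb sets and the tight sets are therefore both the blocks $[J]=J\times J$. The minimal ones are the *conventions* $[l]=\{(l,l)\}$.

The uniform rule is set-based in these games. Indeed, $l$ is the unique best reply to all beliefs close to $l$, and ties between best replies have probability zero.

Let $g_i(l,j)>0$ be player $i$'s loss when he deviates from $(l,l)$ to $j$. Following Harsanyi and Selten (1988), $l$ *weakly risk dominates* $j$ if
$$g_1(l,j)\,g_2(l,j)\ge g_1(j,l)\,g_2(j,l).$$

**Example B.** In a *contract game* the players receive $a_l,b_l>0$ if both name contract $l$, and zero if they disagree. This is a bandwagon game. Here $l$ weakly risk dominates $j$ exactly when $a_lb_l\ge a_jb_j$.

**Example C.** In a *demand game* the possible divisions give utilities $0<a_1<\dots<a_N$ to player 1 and $b_1>\dots>b_N>0$ to player 2. If player 1 names $j$ and player 2 names $l$, the payoffs are $(a_j,b_l)$ when $j\le l$, and zero otherwise.

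A demand outside the support of one's belief either earns zero or can be raised without reducing its chance of success. The lowest demand earns a positive payoff. So this too is a bandwagon game. For $j<l$, the two products of deviation losses are $(a_l-a_j)b_l$ at $l$ and $a_j(b_j-b_l)$ at $j$. Again $l$ weakly risk dominates $j$ exactly when $a_lb_l\ge a_jb_j$.

### 6.1 Selection without mistakes

For $|J|\ge2$ and $l\in J$ put
$$\pi(l,J)=\min\{p_1(l\mid[J]),\,p_2(l\mid[J])\}.$$
Call $l$ *weakest in $J$* if it minimizes $\pi(\cdot,J)$. A *runoff* starts with $J=\{1,\dots,N\}$ and repeatedly deletes a weakest element of the current set, until one element is left.

**Theorem 3.** *Consider a bandwagon game and any set-based rule. For $|J|\ge2$,*
$$d([J])=-2\log\Big(1-\min_{l\in J}\pi(l,J)\Big).$$
*For $J'\subsetneq J$, we have $V([J],[J'])=d([J])$ if and only if $J'$ is obtained by deleting one weakest element of $J$. Consequently, when $\varepsilon=0$ and the initial history is diverse, play settles on the survivor of a runoff, except with exponentially small probability.*

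**Proof.** Put $c_J=-\log(1-\min_l\pi(l,J))$. Suppose a player remembers exactly $J$ as his opponent's strategies. Then he stays in a given proper subset $Y$ of $J$ with probability at most $e^{-c_J}$. Equality requires $Y=J\setminus\{l\}$ with $l$ weakest.

Take a path $X^0=[J],X^1,\dots$ to $[J']$ with $r=0$. It stays inside $[J]$, and we may assume $X^1\ne[J]$. There are two cases.

- If both components of $X^1$ differ from $J$, the first arc costs at least $2c_J$.
- Otherwise, say $X^1=Y\times J$ with $Y\subsetneq J$. This block is not tight, so there is a second arc. Player 1 has the same choice distribution at $X^1$ as at $[J]$, and on both arcs he must stay in $Y$. Each arc therefore costs at least $c_J$.

Hence $V([J],[J'])\ge2c_J$.

Suppose the path costs exactly $2c_J$. Then all remaining arcs have $c=r=0$. Since curb sets are tight here, Lemma 1(c) gives $X^1=[J']$ in the first case and $X^2=[J']$ in the second. In the first case, equality requires $J'=J\setminus\{l\}$ with $l$ weakest. In the second, it requires $Y=J\setminus\{l\}$ with $l$ weakest, and $Y\subset J'$. Since $J'\ne J$, again $J'=J\setminus\{l\}$.

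Conversely, let $l$ be weakest, and suppose that player 1 attains the minimum defining $\pi(l,J)$. The path
$$[J],\quad(J\setminus\{l\})\times J,\quad[J\setminus\{l\}]$$
has $r=0$ and cost $2c_J$. The case of player 2 is symmetric.

Thus $I(R,[l])=0$ exactly when $l$ survives some runoff. Corollary 1 completes the proof. □

Under the uniform rule and with $J=\{j,l\}$, player $i$ chooses $l$ with probability
$$x_i=\frac{g_i(l,j)}{g_i(l,j)+g_i(j,l)}.$$
Now $j$ is weakest if and only if $\min_i(1-x_i)\le\min_ix_i$. This is equivalent to $x_1+x_2\ge1$, and hence to $x_1x_2\ge(1-x_1)(1-x_2)$. Therefore
$$j\text{ is weakest in }\{j,l\}\iff l\text{ weakly risk dominates }j.\tag{6.1}$$

**Corollary 3.** *Assume the uniform rule, $\varepsilon=0$ and a diverse initial history. Each of the following holds except with exponentially small probability.*

*(i) In a $2\times2$ coordination game with a strictly risk-dominant equilibrium, play settles on that equilibrium.*

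*(ii) Consider a contract game in which $a_l$ is strictly increasing, $b_l$ is strictly decreasing, and $\log a_l$ and $\log b_l$ are concave in $l$. If $a_lb_l$ has a unique maximizer $l^*$, play settles on $l^*$.*

**Proof.** Part (i) follows from (6.1) and Theorem 3.

For (ii), player 1 draws $y$ uniformly from $\Delta(J)$ and maximizes $a_ly_l$. By the symmetry of this distribution, $p_1(l\mid[J])$ is strictly increasing in $l\in J$. Likewise $p_2(l\mid[J])$ is strictly decreasing. Only the smallest or largest element of $J$ can therefore be weakest, and $J$ remains an interval throughout a runoff.

It suffices to show that $l^*$ is not weakest when it is an endpoint. Let $J=\{l,\dots,l+k\}$ with $l=l^*$ and $k\ge1$. The other endpoint is treated symmetrically. For $1\le j\le k$, concavity and $a_{l+1}b_{l+1}<a_lb_l$ give
$$\frac{a_{l+j}}{a_l}\le\Big(\frac{a_{l+1}}{a_l}\Big)^j<\Big(\frac{b_l}{b_{l+1}}\Big)^j\le\frac{b_{l+k-j}}{b_{l+k}}.$$
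With $(y_0,\dots,y_k)$ uniform on the simplex, it follows that
$$p_1(l\mid[J])=\mathbb P\Big(y_0>\frac{a_{l+j}}{a_l}\,y_j\ \ \forall j\ge1\Big)>\mathbb P\Big(y_0>\frac{b_{l+k-j}}{b_{l+k}}\,y_j\ \ \forall j\ge1\Big)=p_2(l+k\mid[J]).$$
Also $p_2(l\mid[J])>p_2(l+k\mid[J])$. Hence $\pi(l,J)>\pi(l+k,J)$. □

The monotonicity and concavity assumptions in (ii) hold, for instance, when a pie is divided on an equally spaced interior grid and utilities are positive, strictly increasing and concave.

### 6.2 Selection with mistakes

A convention $l$ is in the *top cycle* if every other convention $j$ is joined to it by a sequence $j=j_0,j_1,\dots,j_k=l$ in which each term weakly risk dominates the preceding one. The top cycle is non-empty because weak risk dominance is a complete relation. If one convention strictly risk dominates all others, it is the only member.

**Theorem 4.** *In a bandwagon game with the uniform rule, $\mathcal S$ consists exactly of the conventions in the top cycle. In particular, in every contract game and every demand game, $\mathcal S$ consists exactly of the maximizers of the Nash product $a_lb_l$.*

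**Proof.** By Corollary 2, only trees rooted at a convention $[l]$ need be considered. The path leaving each of the other $N-1$ conventions has $r\ge1$. If the total $r$ equals $N-1$, then the path leaving each $[J]$ with $|J|\ge2$ has $r=0$, and so it costs at least $d([J])$. Thus, lexicographically,
$$\phi([l])\ge\Big(N-1,\ \sum_{|J|\ge2}d([J])\Big).\tag{6.2}$$
We show that equality holds exactly when $l$ is in the top cycle. Since the top cycle is non-empty, this identifies $\mathcal S$.

Suppose a tree attains the bound. By Theorem 3, the arc leaving each $[J]$ with $|J|\ge2$ deletes a weakest element. The path leaving a convention $[j]\ne[l]$ has $r=1$ and $c=0$. By Lemma 1(a) and (c), it ends at $[\{j,j'\}]$ for some $j'\ne j$. The next arc cannot return to $[j]$, so it leads to $[j']$. By (6.1), $j'$ weakly risk dominates $j$. Following the tree from each convention to the root shows that $l$ is in the top cycle.

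Conversely, let $l$ be in the top cycle. For each $j\ne l$, let $j'$ be the next term of a shortest sequence from $j$ to $l$. Use the arcs
$$[j]\to[\{j,j'\}]\to[j'].$$
The first has $r=1$ and $c=0$. The second deletes a weakest element, by (6.1). Different $j$ use different pairs, because the distance to $l$ strictly decreases from $j$ to $j'$. From every remaining $[J]$ with $|J|\ge2$, delete any weakest element. The result is an $[l]$-tree that attains (6.2).

The last assertion follows from Examples B and C. □

By Corollary 2(i), if mistakes are sufficiently rare, the stationary distribution gives all but an exponentially small weight to these conventions.

## 7 Slowly growing memory

Milgrom and Roberts (1991) allow memory to be unbounded and obtain only serially undominated play. Hurkens keeps it bounded and obtains minimal curb sets. For set-based rules we can locate a boundary between the two.

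Let $\varepsilon=0$, and let the memory in period $t$ be $\lceil\alpha\log t\rceil$, where $\alpha>0$. *Epoch $k$* is the set of periods in which the memory is $k$. Its length is asymptotic to $(1-e^{-1/\alpha})e^{k/\alpha}$. The process starts at the beginning of epoch $k_0$, which is large enough that no later epoch is empty. A forgotten period then never returns to memory.

**Theorem 5.** *Consider a finite game that has a non-minimal tight set, and any set-based rule.*

*(i) If $\alpha d^*<1$, then from every initial history play settles in a minimal curb set with probability one.*

*(ii) Let $D$ be a non-minimal tight set with $\alpha d(D)>1$, and let the initial history be $D$-fresh. The probability that every strategy of $D$ is played infinitely often tends to one as $k_0\to\infty$.*

Thus the critical value of $\alpha$ is $1/d^*$.

**Proof.** In this proof $k$ plays the role of $K$.

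(i) By Theorem 1(ii) and Markov's inequality, the probability that play has not settled by the end of epoch $k$ is $\lesssim e^{kd^*-k/\alpha}$, whatever the history at its start. This tends to zero. Once play has settled, it remains in the same minimal curb set.

(ii) Play never leaves $D$. Suppose that epoch $k$ starts with a $D$-rich history, and let $t_1$ be its last period. During the epoch the process is the chain with memory $k$. Consider three events.

1. No $D$-fresh history occurs in the first $k/4$ periods of the epoch. By Lemma 2(b), this has probability at most $e^{-\eta k}$.

2. A fresh history of another type occurs during the epoch, after a $D$-fresh one. Summing (4.2) over the periods of the epoch bounds the probability by $\lesssim e^{k/\alpha-kd(D)}$.

3. The last fresh history of the epoch has type $D$ and occurs at or before $t_1-k/4$. This has probability at most
$$\sum_{j\ge k/4}\ \max_{h\in F_D}\mathbb P_h(\tau>j)\le2Tk\,e^{-\eta k},$$
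by Lemma 2(b) followed by repeated use of Lemma 2(a).

If none of these events occurs, every strategy of $D$ is played in the last $k/4+m+1$ periods of the epoch. For large $k$, the next epoch then starts with a $D$-rich history.

All three bounds are summable in $k$. With probability tending to one as $k_0\to\infty$, every epoch therefore starts with a $D$-rich history. □

## 8 Concluding remarks

The proofs in Sections 4, 5 and 7 use only that $B$ maps blocks to blocks and is monotone. They therefore apply also to the variants in Hurkens (1994, Sections 5.2 and 5.3) with undominated best replies, semi-robust best replies or dependent beliefs. The corresponding minimal sets take the place of minimal curb sets, and $R$ is the largest fixed point of $B$.

The assumption that the rule is set-based is a real restriction. It excludes players whose choices respond to how often a strategy occurs in memory. Some restriction is needed to obtain exponents, because Hurkens' class specifies only which transitions have positive probability. Within our class, the selection depends on the distribution of beliefs. Theorems 1–3 and 5 hold for every set-based rule, while Corollary 3 and Theorem 4 use uniform beliefs. We also do not claim that a single minimal curb set is selected in every game: Theorem 4 shows that a cycle of risk dominance can leave several.

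Finally, mistakes play a different role here than in the usual selection models. In a bandwagon game one mistake is enough to challenge any convention, so counting mistakes decides nothing. The mistake only puts a second convention into memory, and the outcome depends on which of the two is easier to forget.
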